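# Multi-play Multi-armed Bandits with Scarce Shareable Arm Capacities: Exact Regret under an Unknown Noise Law

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the multi-play bandit with scarce shareable arm capacities of Li, Xie and Lian (2025). Their regret bound needs a known sub-Gaussian parameter, and it exceeds their lower bound by factors that grow with the numbers of arms and plays. We determine the optimal coefficient of $\log T$ for every noise law with a finite moment of some order $p>1$, allowing heavy tails, atoms and dependence between arms. One anytime algorithm attains this coefficient without any knowledge of the noise, and no consistent policy does better even when told the noise law. If the noise is bounded below, the same algorithm has bounded regret. We also give finite-time bounds and show that the moment condition cannot be weakened to $p=1$.

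**Keywords:** multi-play multi-armed bandits, shareable arms, unknown noise, asymptotic optimality, bounded regret

## 1. Introduction

In a multi-play bandit with shareable arms, a learner distributes at most $N$ plays over $K$ arms in each time slot. Arm $k$ serves up to $m_k$ plays, each served play earns $\mu_k$ on average, and each assigned play costs $c$. Arms may represent edge servers or LLM instances, and plays may represent requests. Capacity is *scarce* when $M=\sum_k m_k\le N$.

For $\sigma$-sub-Gaussian additive noise, with $\sigma$ and the horizon $T$ known, Li et al. (2025, Theorem 14) prove that their algorithm PC-CapUL has regret

$$
O\Big(\sum_{k=1}^K\Big(\frac{Nc}{m_k}+K(\mu_k-c)\Big)\frac{\sigma^2}{\mu_k^2}\log T\Big).\tag{1}
$$

Their lower bound for Gaussian noise has coefficient $\sum_k 2c\sigma^2/\mu_k^2$.

Besides the gap between these bounds, there is a more basic issue: $\sigma$ does not determine the difficulty of the problem. What matters is how well the noise can be distinguished from a shifted copy of itself. The learner can estimate this at no cost, because slots spent on the optimal action reveal the noise law. For example, suppose the noises $\epsilon_k$ are independent and log-concave, $M<N$, and all $m_k\ge2$. We obtain

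$$
\lim_{T\to\infty}\frac{Reg(T)}{\log T}=\sum_{k=1}^K\frac{\mu_k}{KL(\epsilon_k\,\|\,\epsilon_k+\mu_k)},
$$

and this is optimal.

**Table 1: Regret guarantees.** The last three rows concern the same algorithm.

| Noise | Inputs besides $K,N,c$ | Regret |
|---|---|---|
| $\sigma$-sub-Gaussian (Li et al., 2025) | $\sigma,T$ | bound (1) |
| $\sigma$-sub-Gaussian | none | at most $(2+o(1))\sum_k(\sigma^2/\mu_k)\log T$ |
| a moment of order $p>1$ | none | $(C^*+o(1))\log T$, optimal for each law |
| in addition, bounded below | none | $O(1)$ |

### 1.1. Contributions

**Regret lower bounds.** We express the optimal coefficient $C^*$ through at most two linear programs per arm (Theorem 3). We give a condition that rules out bounded regret (Theorem 6). We also prove that no policy attains $C^*$ for all integrable noise laws (Theorem 7).

**A noise-adaptive algorithm.** Our algorithm NA-Cap attains $C^*$ under any moment of order $p>1$ (Theorem 8, the main result). Its finite-time bound removes the factors $K$ and $N/m_k$ from the leading term of (1), and has a version that needs only a finite variance (Theorem 9). For noise bounded below, its regret has a bound independent of $T$ (Theorem 11).

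## 2. Related Work

**Multi-play bandits.** Anantharam et al. (1987) introduced the multi-play model. Wang et al. (2022) added shareable arms of unknown capacity, with noise that scales with the load. Later variants treat strategic players (Xu et al., 2023), priorities (Xie et al., 2025) and decentralized players (Hu and Pacchiano, 2026). The closest work is Li et al. (2025). We take from it the model and the change of measure that raises one capacity by one unit.

**Instance-optimal learning.** Our lower bound is a program of the type of Graves and Lai (1997). Combes et al. (2017) and Van Parys and Golrezaei (2020) track such programs in structured bandits. Dong and Ma (2023) form a guess and then verify it by a likelihood-ratio test, and we use the same broad plan. Our setting has an unknown noise law that need not have a density, and the relevant divergences can be infinite or discontinuous in the means. Lattimore and Munos (2014) obtain bounded regret from structure in the means, whereas here it comes from the support of the noise.

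**Unknown noise.** In unstructured bandits, consistency without a known tail bound forces super-logarithmic regret (Ashutosh et al., 2021). Genalti and Metelli (2026) and Do and Nguyen (2026) study adaptation to unknown moments. We avoid this obstruction because all loads share one noise law, as in adaptive estimation (Bickel, 1982). Our tools include the Donsker–Varadhan formula and its Rényi analogue (Atar et al., 2015), and truncation in the style of Catoni (2012) and Bubeck et al. (2013). The distinction between $p=1$ and $p>1$ parallels the one found by Dembo and Peres (1994) for testing properties of a mean.

## 3. Model & Problem Formulation

The learner knows $K$, $N$ and $c>0$. The capacities $m_k\in\mathbb N_+$ and unit means $\mu_k>c$ are unknown, and $M=\sum_km_k\le N$. In slot $t$ the learner chooses a vector $\boldsymbol a_t$ of nonnegative integer loads with $\sum_k a_{k,t}\le N$. The reward vector is

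$$
X_t=r(\boldsymbol a_t)+\epsilon_t,\qquad r_k(\boldsymbol a)=\min\{a_k,m_k\}\mu_k,
$$

and the learner observes the coordinates with $a_{k,t}\ge1$. Since $c$ is known, this is equivalent to observing the utilities $X_{k,t}-ca_{k,t}$.

The vectors $\epsilon_t$ are i.i.d. copies of a mean-zero vector $\epsilon$ with unknown law $F$ on $\mathbb R^K$. Its coordinates may be dependent. An instance is a triple $\nu=(\boldsymbol m,\boldsymbol\mu,F)$.

The optimal action is $\boldsymbol m$, and the regret is

$$
Reg(T)=\mathbb E\sum_{t\le T}\sum_{k}\Delta_k(a_{k,t}),\qquad
\Delta_k(a)=(\mu_k-c)(m_k-a)^++c(a-m_k)^+.
$$

One slot costs at most $\bar\Delta=\sum_km_k\mu_k+Nc$. Put

$$
w_k=(\mu_k-c)\mathbb 1\{m_k\ge2\}+c\,\mathbb 1\{M<N\}\le\mu_k .
$$

In upper bounds we fix $p\in(1,2]$ with all $\|\epsilon_k\|_p<\infty$, and let $\Gamma$ be any number with

$$
\Gamma\ge N+\max_k\frac{m_k\mu_k+\|\epsilon_k\|_p}{c}.\tag{2}
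$$

The algorithms know neither $p$ nor $\Gamma$. The letter $\kappa$ denotes a constant that depends only on $p$ and may change between occurrences. Since $\Gamma>2$, the quantity $\Gamma^\kappa$ absorbs constant factors. We write $e_k$ for the $k$th unit vector, and $[y]_B$ for $y$ clipped to $[-B,B]$.

## 4. Sample Complexity of Distribution-Free Capacity Search

We first give a fallback procedure whose error probability is controlled under every noise law.

**Algorithm 1: SignSearch$(\delta)$.** Start from $\boldsymbol b=(1,\dots,1)$. For $k=1,\dots,K$, repeat the following comparison while $\sum_ib_i<N$.

1. Play $\boldsymbol b+e_k$ and $\boldsymbol b$ alternately. For each pair of observations $X,X'$, record $\operatorname{sign}(X_k-X'_k-c/2)$.
2. Stop at the first $n$ for which the sum of the $n$ signs has absolute value at least $\sqrt{2n\log(2Nn^2/\delta)}$.
3. If the sum is positive, increase $b_k$ by one. Otherwise go to the next arm.

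Return $\boldsymbol b$.

**Lemma 1** *For $\delta\le1/e$, SignSearch returns $\boldsymbol m$ with probability at least $1-\delta$. Its expected number of slots is at most $\Gamma^\kappa\log(1/\delta)$.*

## 5. Regret Lower Bounds and a Noise-Adaptive Algorithm

### 5.1. Regret Lower Bounds

A *candidate* is a vector $\boldsymbol b\in\mathbb N_+^K$ with $\sum_kb_k\le N$. There are at most $2^N$ candidates. Each arm $k$ of a candidate has up to two *sides*:

- the lower side $S=\{1,\dots,b_k-1\}$, present if $b_k\ge2$;
- the upper side $S=\{b_k+1\}$, present if $\sum_ib_i<N$.

A side always carries its arm index $k$. The sizes of all sides of a candidate sum to at most $N$. The *neighbor* $a^\circ\in S$ is the load with $|a^\circ-b_k|=1$. A *probe* at $a\in S$ plays $\boldsymbol b$ with $b_k$ replaced by $a$.

For $a\in S$ and $j\in S\cup\{b_k\}$, let

$$
\varphi_{a,j}=\frac{\min\{a,j\}}{\min\{b_k,j\}}-1\in[-1,1].
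$$

If arm $k$ has capacity $j$, then a probe at $a$ has mean $r(\boldsymbol b)+\varphi_{a,j}r_k(\boldsymbol b)e_k$.

**Definition 2** *Let $F^{k,s}$ be the law of $\epsilon+se_k$, and let $D_k(s)=KL(F\|F^{k,s})\in[0,\infty]$. For a side $S$ of $\boldsymbol m$ and $a,j\in S$, put $s_{a,j}=m_k\mu_k(\varphi_{a,j}-\varphi_{a,m_k})$. With the convention $0\cdot\infty=0$, define*

$$
V(S)=\inf\Big\{\sum_{a\in S}x_a\Delta_k(a):\ x\ge0,\ \sum_{a\in S}x_aD_k(s_{a,j})\ge1\ \text{ for all } j\in S\Big\}.\tag{3}
$$

*Let $C^*(\nu)$ be the sum of $V(S)$ over all sides of $\boldsymbol m$.*

A policy is *$F$-consistent* if its regret is $o(T^\gamma)$ for every $\gamma>0$ on every instance with noise law $F$. Such a policy may know $F$.

**Theorem 3** *Every $F$-consistent policy satisfies $\liminf_{T\to\infty}Reg(T)/\log T\ge C^*(\nu)$ on every instance $\nu$ with noise law $F$.*

**Lemma 4** *We have $C^*(\nu)\le\sum_kw_k/D_k(\mu_k)<\infty$. The first inequality is an equality if each $D_k$ is nondecreasing on $[0,\mu_k]$, in particular if $F$ has a log-concave density. If $\epsilon_k$ is $\sigma$-sub-Gaussian, then $D_k(\mu_k)\ge\mu_k^2/(2\sigma^2)$.*

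**Remark 5** For Gaussian noise with invertible covariance $\Sigma$,

$$
C^*=\sum_k\frac{2w_k}{\mu_k^2(\Sigma^{-1})_{kk}} .
$$

When $\Sigma=\sigma^2I$ and $M<N$, the upper sides alone give the lower bound of Li et al. (2025, Theorem 9). When $M=N$, raising a single capacity leaves the model, so these terms are absent.

**Theorem 6** *Suppose $M<N$ and $F\ll F^{k,\mu_k}$ for some $k$. Then $Reg(T)\to\infty$ for every $F$-consistent policy, even if $C^*(\nu)=0$.*

**Theorem 7** *Let $K=1$, $N=2$ and $c=1/2$. No policy satisfies $\limsup_{T\to\infty}Reg(T)/\log T\le C^*(\nu)$ on all instances with integrable noise.*

### 5.2. The NA-Cap Algorithm

The algorithm divides all rewards by $c$, so we describe it for $c=1$. In each epoch it plays a candidate for a long block. It uses that block to predict the law of each probe under each rival capacity, and then tests the rivals against its stored probes.

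**Test functions.** Fix functions $u_1,u_2,\dots:\mathbb R^K\to[-1,1]$ with two properties. The function $u_i$ is $i$-Lipschitz, and every continuous compactly supported function with values in $[-1,1]$ can be uniformly approximated by the $u_i$. Such a sequence is obtained by listing a countable dense family of Lipschitz functions and inserting zero functions as needed.

The class $H_\ell$ consists of:

- the functions $\lambda u_i$, with $i\le\ell$ and integer $0\le\lambda\le\ell/8$;
- the *ramps* $x\mapsto[\lambda(z-x_k)]_B$, with $k\le K$, integer $0\le B\le\ell/8$, $z\in\frac14\mathbb Z\cap[-\ell,\ell]$, and $\lambda\in[1/\ell,\ell]$ a power of two.

These classes are nested, contain $0$, and satisfy $|H_\ell|\le19K\ell^3$. Every $h\in H_\ell$ is $\ell^2$-Lipschitz and satisfies $|h|\le\ell/8$. Set

$$
n_\ell=\lceil e^\ell\rceil,\qquad \delta_\ell=\frac{e^{-\ell}}{\ell^2},\qquad \alpha_\ell=\ell^{-1/2},\qquad \beta_\ell=\log\frac1{\delta_\ell}+N\log(2|H_\ell|).
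$$

**Estimates.** Let $Y_1,\dots,Y_{n_\ell}$ be observations at the candidate $\boldsymbol b$. For each side $S$, each $a\in S$ and each $j\in S\cup\{b_k\}$, define

$$
\hat v_k=\frac1{n_\ell}\sum_i[Y_{i,k}]_{e^{\ell/4}},\qquad
\hat\Lambda_{a,j}(h)=\log\frac1{n_\ell}\sum_i\exp h(Y_i+\varphi_{a,j}\hat v_ke_k).
$$

For $a,j\in S$, the estimated information of load $a$ against capacity $j$ is

$$
\hat J_{a,j}=\frac1\ell+\max_{h\in H_\ell}\Big\{-\frac{\hat\Lambda_{a,b_k}(-\alpha_\ell h)}{\alpha_\ell}-\hat\Lambda_{a,j}(h)\Big\}\ \ge\ \frac1\ell .
$$

The *plan* $x^\ell$ of the side is any solution of

$$
\min_{x\ge0}\sum_{a\in S}|a-b_k|x_a\quad\text{subject to}\quad\sum_{a\in S}x_a\hat J_{a,j}\ge1+\ell^{-1/4}\quad\text{for all }j\in S.\tag{4}
$$

**Clearing a side.** For each candidate, side and load $a$, the algorithm keeps a list $\mathcal X_a$ of all probe observations collected so far. In epoch $\ell$, a side is *cleared* when, for all $j\in S$,

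$$
Z_j:=\sum_{a\in S}\max_{h\in H_\ell}\sum_{X\in\mathcal X_a}\big(h(X)-\hat\Lambda_{a,j}(h)-\ell^{-2}\big)\ge\beta_\ell.\tag{5}
$$

Old probes are rescored in every epoch. A probe that looks impossible under a rival capacity therefore gains weight as the blocks grow, which is the source of bounded regret.

**Algorithm 2: NA-Cap.** Set $\boldsymbol b^1=(1,\dots,1)$. For $\ell=1,2,\dots$:

1. Play $\boldsymbol b=\boldsymbol b^\ell$ for $n_\ell$ slots. From this block, compute the estimates and the plans of all sides.
2. Give each load $a$ of each side the quota $\big\lceil\sqrt\ell+\sum_{i\le\ell:\,\boldsymbol b^i=\boldsymbol b}x^i_a\big\rceil$.
3. Treat the sides in turn. While the side is not cleared and some $|\mathcal X_a|$ is below its quota, take one probe at such a load, choosing $a^\circ$ whenever possible.
4. If all sides are cleared, set $\boldsymbol b^{\ell+1}=\boldsymbol b$. Otherwise set $\boldsymbol b^{\ell+1}=\text{SignSearch}(\delta_\ell)$.

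### 5.3. Regret Upper Bounds

**Theorem 8 (Main result)** *On every instance whose noise has a finite moment of some order $p>1$, NA-Cap satisfies*

$$
\lim_{T\to\infty}\frac{Reg(T)}{\log T}=C^*(\nu).
$$

**Theorem 9** *Let $\Gamma=N+\max_k(m_k\mu_k+\sigma_k)/c$ and $E_T=\bar\Delta\big((N+96)\sqrt{\log T}+\Gamma^\kappa\big)$, where $\kappa$ is a universal constant. The following bounds hold for NA-Cap and all $T\ge1$.*

*(a) If each $\epsilon_k$ is $\sigma_k$-sub-Gaussian, then*

$$
Reg(T)\le6\sum_k\frac{w_k\sigma_k^2}{\mu_k^2}\log T+E_T .
$$

*(b) If each $\epsilon_k$ has variance at most $\sigma_k^2$, then*

$$
Reg(T)\le\sum_kw_k\Big(\frac{11\sigma_k^2}{\mu_k^2}+6\Big)\log T+E_T .
$$

**Remark 10** Part (a) replaces the weight $Nc/m_k+K(\mu_k-c)$ in (1) by $w_k\le c+(\mu_k-c)$, without knowledge of $\sigma$ or $T$. The exponent $\kappa$ is large and has not been optimized, so the bound of Li et al. can be smaller at short horizons. Our proofs also rely on the noise law being the same at all loads, while their confidence intervals use only a tail bound.

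**Theorem 11** *Suppose each $\epsilon_k$ has a finite $p$th moment and a finite essential infimum $\underline\epsilon_k$. Let*

$$
\rho=\min_k\mathbb P(\epsilon_k\le\underline\epsilon_k+\mu_k/2)>0 .
$$

*If $\Gamma$ satisfies (2) and $\Gamma\ge\max\{1/\rho,\ \max_k|\underline\epsilon_k|/c\}$, then NA-Cap satisfies*

$$
\sup_TReg(T)\le\bar\Delta\,\Gamma^\kappa .
$$

**Remark 12** Theorem 11 covers all bounded noise, for which (1) grows logarithmically. Together with Theorem 6 it gives a dichotomy. Suppose $M<N$, and the noises are independent, with finite $p$th moments and with densities that are positive on an interval and zero outside it. Then a consistent policy can have bounded regret if and only if every interval is bounded below. Indeed, an interval that is unbounded below is contained in its translate by $\mu_k$, so Theorem 6 applies.

## 6. Conclusion

With scarce shareable capacities, ignorance of the noise law costs nothing in the coefficient of $\log T$, provided some moment of order $p>1$ exists. That coefficient is set by the divergences between the noise and its shifts, and the logarithm disappears when the noise is bounded below. Our results are theoretical and instance-dependent. Reducing the lower-order terms to a practical size remains open.

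## References

- V. Anantharam, P. Varaiya and J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Trans. Automatic Control*, 1987.
- K. Ashutosh, J. Nair, A. Kagrecha and K. Jagannathan. Bandit algorithms: letting go of logarithmic regret for statistical robustness. *AISTATS*, 2021.
- R. Atar, K. Chowdhary and P. Dupuis. Robust bounds on risk-sensitive functionals via Rényi divergence. *SIAM/ASA J. Uncertainty Quantification*, 2015.
- P. Bickel. On adaptive estimation. *Annals of Statistics*, 1982.
- S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Information Theory*, 2013.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
- R. Combes, S. Magureanu and A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.
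- A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22:106–117, 1994.
- T. N. Do and H. D. Nguyen. Visible tails: characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.
- K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*, 2023.
- P. Dupuis and R. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.
- G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.
- T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control and Optimization*, 1997.
- X. Hu and A. Pacchiano. Meet me at the arm: the cooperative multi armed bandits problem with shareable arms. *AISTATS*, 2026.
- T. Lattimore and R. Munos. Bounded regret for finite-armed structured bandits. *NeurIPS*, 2014.
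- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- H. Li, H. Xie and D. Lian. Multi-play multi-armed bandits with shareable arm capacities revisited: settling scarce capacity. *ACML*, PMLR 304:223–238, 2025.
- B. Van Parys and N. Golrezaei. Optimal learning for structured bandits. arXiv:2007.07302, 2020.
- X. Wang, H. Xie and J. C. S. Lui. Multiple-play stochastic bandits with shareable finite-capacity arms. *ICML*, 2022.
- H. Xie, H. Gu, Y. Huang, T. Tan and D. Lian. Multiple-play stochastic bandits with prioritized arm capacity sharing. arXiv:2512.21626, 2025.
- R. Xu, H. Wang, X. Zhang, B. Li and P. Cui. Competing for shareable arms in multi-player multi-armed bandits. *ICML*, 2023.

## Appendix A. Technical Proofs

We use Hoeffding's inequality and the following standard facts. The first three are Theorem 3.9, Theorem 14.2 and Lemma 15.1 of Lattimore and Szepesvári (2020). The last is Lemma 1.4.3 of Dupuis and Ellis (1997).

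- **Ville.** A nonnegative martingale started at $1$ ever reaches $e^y$ with probability at most $e^{-y}$.
- **Bretagnolle–Huber.** $P(A^c)+Q(A)\ge\frac12e^{-KL(P\|Q)}$ for every event $A$.
- **Divergence decomposition.** The divergence between the histories of one policy on two instances is the sum of the per-action divergences, weighted by the expected action counts in the first instance.
- **Donsker–Varadhan.** On $\mathbb R^K$, $KL(P\|Q)=\sup_h\{\mathbb E_Ph-\log\mathbb E_Qe^h\}$, where $h$ ranges over bounded continuous functions.

In Sections A.1 and A.3 we take $c=1$. This rescaling divides the regret, $C^*$ and $\bar\Delta$ by $c$, and leaves $\Gamma$ unchanged.

### A.1. Sample Complexity Proof

**Proof** (Lemma 1)

Let $\xi$ be the difference of two independent copies of $\epsilon_k$, and let $q=\mathbb P(|\xi|<1/2)$. By Markov's inequality, $\epsilon_k\in[-2\Gamma,2\Gamma]$ with probability at least $1/2$. This interval is covered by at most $9\Gamma$ disjoint half-open intervals of length $1/2$. By Cauchy–Schwarz, the two copies fall in a common one with probability at least $1/(36\Gamma)$. Hence $q\ge1/(36\Gamma)$.

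A recorded sign equals $\operatorname{sign}(\xi-1/2)$ if $b_k\ge m_k$, and $\operatorname{sign}(\xi+\mu_k-1/2)$ otherwise. Since $\xi$ is symmetric and $\mu_k>1$, its mean is at most $-q$ in the first case and at least $q$ in the second. By Hoeffding's inequality, a comparison errs with probability at most $\sum_n\delta/(2Nn^2)\le\delta/N$.

There are at most $(N-K)+K=N$ comparisons. If all are correct, then $\boldsymbol b\le\boldsymbol m$ throughout, and an arm is left only when $b_k=m_k$ or $\sum_ib_i=N$. The latter forces $\boldsymbol b=\boldsymbol m$, because $M\le N$. So the output is $\boldsymbol m$.

For $n\ge\Gamma^\kappa\log(1/\delta)$, the stopping threshold is at most $nq/2$. The comparison then continues past $n$ pairs with probability at most $e^{-nq^2/8}$. Summing over $n$ and over the comparisons bounds the expected duration. ■

### A.2. Regret Lower Bound Proof

**Proof** (Theorem 3)

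Fix a side $S$ of $\boldsymbol m$ on arm $k$. For a lower side, let $y_a$ be the expected number of slots $t\le T$ with $a_{k,t}=a$. For an upper side, let $y_{m_k+1}$ be the expected number with $a_{k,t}>m_k$.

Given $j\in S$, form $\nu'$ by giving arm $k$ capacity $j$ and unit mean $m_k\mu_k/\min\{m_k,j\}\ge\mu_k$. This is a valid instance with noise law $F$.

If $j<m_k$, the mean of arm $k$ increases by $s_{a,j}$ at each load $a\in S$ and is unchanged at other loads. If $j=m_k+1$, it increases by $\mu_k$ at loads above $m_k$ and is unchanged otherwise. Hiding unplayed coordinates cannot increase a divergence. Therefore

$$
KL(\mathbb P_\nu\|\mathbb P_{\nu'})\le\sum_{a\in S}y_aD_k(s_{a,j}).
$$

Let $A$ be the event that $a_{k,t}=m_k$ in at least $T/2$ slots, and let $d=\min\{c,\mu_k-c\}$. By the Bretagnolle–Huber inequality,

$$
Reg_\nu(T)+Reg_{\nu'}(T)\ge\frac{dT}2\big(\mathbb P_\nu(A^c)+\mathbb P_{\nu'}(A)\big)\ge\frac{dT}4e^{-KL(\mathbb P_\nu\|\mathbb P_{\nu'})}.
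$$

Consistency gives $\sum_ay_aD_k(s_{a,j})\ge(1-o(1))\log T$ for every $j\in S$. By (3), $\sum_ay_a\Delta_k(a)\ge(1-o(1))V(S)\log T$. Different sides account for disjoint parts of the regret, so these bounds add. ■

**Proof** (Lemma 4)

For every $j\in S$ we have $s_{a^\circ,j}=\mu_k$. Using only the neighbor in (3) gives $V(S)\le\Delta_k(a^\circ)/D_k(\mu_k)$. This is finite, since no probability law is invariant under a nonzero shift. The values $\Delta_k(a^\circ)$ over the sides of arm $k$ sum to $w_k$.

Equality always holds on upper sides. On a lower side, the constraint $j=m_k-1$ involves the shifts $a\mu_k/(m_k-1)\le\mu_k$, and all costs are at least $\Delta_k(a^\circ)$. Monotonicity of $D_k$ thus gives equality. For a log-concave density, $D_k$ is convex and nonnegative with $D_k(0)=0$, so it is nondecreasing on $[0,\infty)$.

For sub-Gaussian noise, apply the Donsker–Varadhan formula to truncations of $h(x)=-\lambda x_k$. This gives $D_k(s)\ge\lambda s-\lambda^2\sigma^2/2$. Take $\lambda=s/\sigma^2$. ■

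**Proof** (Theorem 6)

The regret is nondecreasing in $T$. Suppose it is bounded. Then the number $U_T$ of slots $t\le T$ with $a_{k,t}>m_k$ satisfies $\mathbb E_\nu U_T\le B$ for some $B>0$ and all $T$.

Let $\nu'$ raise $m_k$ by one, and let $g=dF/dF^{k,\mu_k}$. Include the unobserved reward coordinates in the history. Then $d\mathbb P_\nu/d\mathbb P_{\nu'}$ is the product of $g(X_t-r(\boldsymbol a_t))$ over these $U_T$ slots, where $r$ is the mean function of $\nu$.

Choose $y\ge1$ with $B\cdot F(g>y)\le1/4$. Let $A$ be the event that $U_T\le4B$ and all factors of the product are at most $y$. Markov's inequality and a union bound give $\mathbb P_\nu(A)\ge1/2$. Hence $\mathbb P_{\nu'}(A)\ge y^{-4B}/2$, and

$$
Reg_{\nu'}(T)\ge\tfrac12y^{-4B}(\mu_k-c)(T-4B).
$$

This contradicts consistency. ■

**Proof** (Theorem 7)

Suppose such a policy exists. Since $C^*<\infty$, it is $F$-consistent for every integrable $F$.

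Let $G(x)\propto e^{-|x|}$ be a law on $\mathbb Z$. For an integrable law $W$ on $\mathbb Z$ with mean $\theta>1/2$, consider the instance with $m_1=1$, $\mu_1=\theta$ and reward law $G*W$. Let $f_T(W)$ be the expected number of slots $t\le T$ whose load differs from $1$. Loads $1$ and $2$ both have feedback law $G*W$, and load $0$ gives no feedback. So for fixed $T$, the function $f_T$ is continuous in total variation.

If $1/2<\theta<1$, the noise and its shift by $\theta$ are mutually singular. Then $C^*=0$, so $f_T(W)=o(\log T)$.

If $\theta=1$, then $(G*W)(x)\le e\,(G*W)(x-1)$ for all $x$. Thus $D_1(1)\le1$ and $C^*\ge1/2$. The regret equals $f_T(W)/2$, so Theorem 3 gives

$$
\liminf_{T\to\infty}f_T(W)/\log T\ge1.\tag{6}
$$

Let $\mathcal W$ be the set of integrable laws on $\mathbb Z$ with mean $1$. It is complete under the norm $\|W\|=\sum_x(1+|x|)|W(x)|$. The sets

$$
O_i=\{W\in\mathcal W:\ f_T(W)<\tfrac12\log T\text{ for some }T\ge i\}
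$$

are open. We show that they are dense.

Take $W\in\mathcal W$ and $\gamma\in(0,1/2)$, and let $\mathbb 1_x$ denote the point mass at $x$. The law $W'=(1-\gamma)W+\gamma\mathbb 1_0$ has mean $1-\gamma$, so $f_T(W')<\frac12\log T$ for some $T\ge i$. For integers $x\ge2$, put

$$
W_x=(1-\zeta_x)W'+\zeta_x\mathbb 1_x,\qquad\zeta_x=\frac{\gamma}{x-1+\gamma}.
$$

Then $W_x\in\mathcal W$, and $W_x\to W'$ in total variation as $x\to\infty$. Hence $W_x\in O_i$ for large $x$. Moreover $\limsup_x\|W_x-W\|\le\gamma(\|W\|+2)$. Since $\gamma$ is arbitrary, $O_i$ is dense.

By the Baire category theorem, some $W$ lies in every $O_i$. This contradicts (6). ■

### A.3. Regret Upper Bound Proof

By Lemma 1, every epoch ends almost surely. We start with two observations.

First, comparing $x^\ell$ with the plan that uses only the neighbor gives

$$
\sum_{a\in S}x^\ell_a\le\frac{2}{\min_j\hat J_{a^\circ,j}}\le2\ell.\tag{7}
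$$

Thus every quota up to epoch $\ell$ is at most $4\ell^2$, and a candidate has at most $4N\ell^2$ stored probes at the end of that epoch.

Second, for a side $S$ of a candidate $\boldsymbol b$, let $P_{a,j}$ be the law of $r(\boldsymbol b)+\varphi_{a,j}r_k(\boldsymbol b)e_k+\epsilon$. Let $\Lambda_{a,j}(h)=\log\mathbb E_{P_{a,j}}e^h$. Suppose $j$ is such that probes at every $a\in S$ have law $P_{a,j}$. Then, for fixed bounded functions $(g_a)$,

$$
\mathbb P\Big(\text{at some time, }\sum_{a\in S}\sum_{X\in\mathcal X_a}\big(g_a(X)-\Lambda_{a,j}(g_a)\big)\ge y\Big)\le e^{-y}.\tag{8}
$$

Indeed, each probe is chosen before its noise is drawn. The exponential of the sum is therefore a martingale, and Ville's inequality applies.

Let $\mathcal G_\ell$ be the event that $|\hat\Lambda_{a,j}(g)-\Lambda_{a,j}(g)|\le\ell^{-2}$ in epoch $\ell$, for all sides of $\boldsymbol b^\ell$, all $a\in S$, all $j\in S\cup\{b_k\}$ and all $g\in H_\ell\cup(-\alpha_\ell H_\ell)$.

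**Lemma 13** *There is an integer $\ell_1\le\kappa\log\Gamma$ such that, for all $\ell\ge\ell_1$,*

$$
\mathbb P(\mathcal G_\ell^c)\le\delta_\ell\qquad\text{and}\qquad\mathbb P(\boldsymbol b^{\ell+1}\ne\boldsymbol m)\le3\delta_\ell .
$$

**Proof** Condition on the history before epoch $\ell$. The bias of $\hat v_k$ is at most $\Gamma^pe^{-(p-1)\ell/4}$, which is at most $\ell^{-4}/4$ for $\ell\ge\kappa\log\Gamma$. By Hoeffding's inequality,

$$
\mathbb P\big(|\hat v_k-r_k(\boldsymbol b)|>\ell^{-4}/2\big)\le2\exp\big(-e^{\ell/2}/(32\ell^8)\big).
$$

Outside this event, replacing $\hat v_k$ by $r_k(\boldsymbol b)$ changes $\hat\Lambda_{a,j}(g)$ by at most $\ell^{-2}/2$, since $g$ is $\ell^2$-Lipschitz.

After the replacement we have the logarithm of an average of i.i.d. variables in $[e^{-\ell/8},e^{\ell/8}]$ with mean $e^{\Lambda_{a,j}(g)}$. An error above $\ell^{-2}/2$ in the logarithm requires an error above $e^{-\ell/8}\ell^{-2}/2$ in the average. This has probability at most $2\exp(-e^{\ell/2}/(2\ell^4))$. A union bound over the $K$ arms and at most $2N^2|H_\ell|$ tuples $(k,a,j,g)$ proves the first claim.

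For the second claim, note that every candidate $\boldsymbol b\ne\boldsymbol m$ has a side $S$ and a rival $j\in S$ to which (8) applies:

- If $b_k>m_k$ for some $k$, take the lower side of arm $k$ and $j=m_k$.
- Otherwise $\sum_ib_i<M\le N$ and $b_k<m_k$ for some $k$. Take the upper side of that arm and $j=b_k+1$.

If this side is cleared in epoch $\ell$ and $\mathcal G_\ell$ holds, then the event in (8) occurs with $y=\beta_\ell$ for some $(g_a)\in H_\ell^S$. Summed over candidates and tuples, this has probability at most $2^N|H_\ell|^Ne^{-\beta_\ell}=\delta_\ell$. The failure of $\mathcal G_\ell$ and an error of SignSearch each add at most $\delta_\ell$. ■

For a side $S$ of $\boldsymbol m$ and $a,j\in S$, define the deterministic numbers

$$
J^\ell_{a,j}=\max_{h\in H_\ell}\Big\{-\frac{\Lambda_{a,m_k}(-\alpha_\ell h)}{\alpha_\ell}-\Lambda_{a,j}(h)\Big\}\ge0 .
$$

Define $C_\ell$ in the same way as $C^*$, with $J^\ell_{a,j}$ in place of $D_k(s_{a,j})$.

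**Lemma 14** *As $\ell\to\infty$, $J^\ell_{a,j}\uparrow D_k(s_{a,j})$ and $C_\ell\downarrow C^*(\nu)$.*

**Proof** Write $P=P_{a,m_k}$ and $Q=P_{a,j}$, so that $KL(P\|Q)=D_k(s_{a,j})$. For bounded $h$, the quantity $-\alpha^{-1}\log\mathbb E_Pe^{-\alpha h}$ increases to $\mathbb E_Ph$ as $\alpha\downarrow0$. Since the classes are nested, $J^\ell_{a,j}$ increases to the supremum of $\mathbb E_Ph-\log\mathbb E_Qe^h$ over $\bigcup_\ell H_\ell$.

Every continuous compactly supported function is a uniform limit of members of this union. Every bounded continuous function is a bounded pointwise limit of compactly supported ones. So the supremum equals $KL(P\|Q)$ by the Donsker–Varadhan formula.

It follows that $C_\ell$ is nonincreasing and at least $C^*$. Conversely, let $x$ be feasible in (3) and let $\gamma>0$. Then $\sum_ax_aJ^\ell_{a,j}$ increases to $\sum_ax_aD_k(s_{a,j})\ge1$, also when some entries are infinite. Hence $(1+\gamma)x$ is feasible for all large $\ell$, and $\lim_\ell C_\ell\le C^*$. ■

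**Lemma 15** *For $\ell\ge\Gamma^\kappa$, every side $S$ of $\boldsymbol m$ and every $j\in S$, the number $J=J^\ell_{a^\circ,j}$ satisfies:*

*(i) $J\ge\ell^{-1/2}$;*

*(ii) $1/J\le\frac92(1+2\sigma_k^2/\mu_k^2)$ in the setting of Theorem 9(b);*

*(iii) $1/J\le5\sigma_k^2/\mu_k^2+80/\ell$ in the setting of Theorem 9(a).*

**Proof** Write $\mu=\mu_k$ and $\sigma=\sigma_k$. The $k$th coordinates of $P_{a^\circ,m_k}$ and $P_{a^\circ,j}$ have means $v$ and $v+\mu$ for some $v\in[0,\Gamma]$. Since $\mu>1$, there is an integer $z$ between them. Put $d=z-v$ and $d'=\mu-d$, both in $[0,\mu]$.

Use the ramp $[\lambda(z-x_k)]_B$. Replacing $\alpha_\ell$ by $1$ can only decrease its value, so

$$
J\ge-\log\mathbb Ee^{[\lambda(\epsilon_k-d)]_B}-\log\mathbb Ee^{[\lambda(-\epsilon_k-d')]_B}.\tag{9}
$$

All parameters chosen below lie in the ranges allowed by $H_\ell$ once $\ell\ge\Gamma^\kappa$.

(i) For every real $y$ we have $e^{[y]_1}\le1+y+|y|^p$. For $|y|\le1$ this follows from $e^y\le1+y+y^2$. The right side is at least $3$ for $y>1$, and at least $1$ for $y<-1$. So (9) with $B=1$ gives

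$$
J\ge\lambda\mu-\lambda^p\big(\mathbb E|\epsilon_k-d|^p+\mathbb E|\epsilon_k+d'|^p\big)\ge\lambda-2\lambda^p\Gamma^p.\tag{10}
$$

Take a power of two $\lambda\in[2\ell^{-1/2},4\ell^{-1/2}]$. For $\ell\ge\Gamma^\kappa$, the right side is at least $\lambda/2\ge\ell^{-1/2}$.

(ii) For $p=2$, the first inequality in (10) gives $J\ge\lambda\mu-\lambda^2A$, where $A=2\sigma^2+\mu^2$. A power of two $\lambda\in[\mu/(3A),2\mu/(3A)]$ gives $J\ge2\mu^2/(9A)$.

(iii) Let $A=\max\{\sigma^2,16\mu^2/\ell\}$ and $B=\lfloor\ell/8\rfloor$. Take a power of two $\lambda\in[\mu/(3A),2\mu/(3A)]$, so that $\lambda\mu\le\ell/24$. Since $e^{[y]_B}\le e^y+e^{-B}$,

$$
\mathbb Ee^{[\lambda(\epsilon_k-d)]_B}\le e^{-\lambda d+\lambda^2A/2}\big(1+e^{\lambda\mu-B}\big).
$$

The other expectation in (9) obeys the same bound with $d'$ in place of $d$. Therefore, for $\ell\ge\Gamma^\kappa$,

$$
J\ge\lambda\mu-\lambda^2A-2e^{1-\ell/12}\ge\frac{2\mu^2}{9A}-2e^{1-\ell/12}\ge\frac{\mu^2}{5A},
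$$

where the last step uses $\mu^2/A\ge\Gamma^{-2}$. ■

Fix an integer $\ell_0\le\Gamma^\kappa$, larger than $\ell_1$ and $8^4$, such that for all $\ell\ge\ell_0$ Lemma 15 holds and

$$
\beta_\ell+8N\le\ell+\sqrt\ell.\tag{11}
$$

Call epoch $\ell$ *regular* if $\boldsymbol b^\ell=\boldsymbol m$ and $\mathcal G_\ell$ holds. By Lemma 13, an epoch $\ell\ge\ell_0$ is irregular with probability at most $4\delta_{\ell-1}$.

In a regular epoch $\ell\ge\ell_0$, the maximum in the definition of $\hat J_{a,j}$ is within $\ell^{-3/2}+\ell^{-2}\le1/\ell$ of $J^\ell_{a,j}$. Hence

$$
J^\ell_{a,j}\le\hat J_{a,j}\le J^\ell_{a,j}+2/\ell .
$$

We record three facts about such an epoch.

On each side, $\Delta_k(a)$ is proportional to $|a-m_k|$, so (4) minimizes the true cost. Since $\hat J\ge J^\ell$,

$$
\sum_S\sum_{a\in S}x^\ell_a\Delta_k(a)\le(1+\ell^{-1/4})C_\ell.\tag{12}
$$

By (7) and Lemma 15(i), $\sum_{a\in S}x_a^\ell\le2\sqrt\ell$. So for each $j\in S$,

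$$
\sum_{a\in S}x^\ell_aJ^\ell_{a,j}\ge1+\ell^{-1/4}-4\ell^{-1/2}\ge1+\tfrac12\ell^{-1/4}.\tag{13}
$$

Finally, there are at most $4N\ell^2$ stored probes. So for all choices $h_a\in H_\ell$,

$$
Z_j\ge\sum_{a\in S}\sum_{X\in\mathcal X_a}\big(h_a(X)-\Lambda_{a,j}(h_a)\big)-8N.\tag{14}
$$

**Lemma 16** *Over the infinite horizon, Steps 1 and 4 of NA-Cap have total expected regret at most $\bar\Delta\Gamma^\kappa$.*

**Proof** By Lemma 13, the expected number of slots in Step 1 with a wrong candidate is at most

$$
\sum_{\ell\le\ell_1}n_\ell+\sum_{\ell\ge\ell_1}3\delta_\ell n_{\ell+1}\le\Gamma^\kappa .
$$

Next fix $\ell\ge\ell_0^2$. With probability $1-O(e^{-\sqrt\ell})$, all epochs in $(\sqrt\ell,\ell]$ are regular. Suppose this holds and SignSearch is called in epoch $\ell$. Then some side $S$ has filled all its quotas and still has $Z_j<\beta_\ell$ for some $j\in S$. By (13) and the monotonicity in Lemma 14,

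$$
\sum_a|\mathcal X_a|J^\ell_{a,j}\ge\sum_{\sqrt\ell<i\le\ell}\ \sum_ax_a^iJ^i_{a,j}\ge(\ell-\sqrt\ell)\big(1+\tfrac12\ell^{-1/4}\big)\ge\ell+\tfrac12\ell^{3/4}-2\sqrt\ell .
$$

Let $h_a$ be a deterministic maximizer in the definition of $J^\ell_{a,j}$, and let $g_a=-\alpha_\ell h_a$. Using (14) and (11),

$$
\begin{aligned}
\sum_a\sum_{X\in\mathcal X_a}\big(g_a(X)-\Lambda_{a,m_k}(g_a)\big)
&=\alpha_\ell\Big(\sum_a|\mathcal X_a|J^\ell_{a,j}-\sum_a\sum_{X\in\mathcal X_a}\big(h_a(X)-\Lambda_{a,j}(h_a)\big)\Big)\\
&\ge\alpha_\ell\big(\ell+\tfrac12\ell^{3/4}-2\sqrt\ell-\beta_\ell-8N\big)\\
&\ge\tfrac12\ell^{1/4}-3 .
\end{aligned}
$$

Probes of the candidate $\boldsymbol m$ have laws $P_{a,m_k}$, so (8) applies. There are at most $N$ pairs $(S,j)$. Hence SignSearch is called in epoch $\ell$ with probability $O(Ne^{-\ell^{1/4}/2})$, with a universal implied constant.

Given the past, such a call lasts at most $\Gamma^\kappa\ell$ slots in expectation, by Lemma 1. Sum over $\ell$, bounding the probability of a call by $1$ for $\ell<\ell_0^2$. The expected total is at most $\Gamma^\kappa$ slots, each costing at most $\bar\Delta$. ■

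**Lemma 17** *For all $T\ge1$,*

$$
Reg(T)\le\sum_{\ell_0\le\ell\le\log T}(1+\ell^{-1/4})C_\ell+\bar\Delta\big(N\sqrt{\log T}+\Gamma^\kappa\big).
$$

**Proof** By Lemma 16, only the probes remain to be counted. The expected number of probes of wrong candidates is at most $\sum_\ell4N\ell^2\,\mathbb P(\boldsymbol b^\ell\ne\boldsymbol m)\le\Gamma^\kappa$.

Probes in epoch $\ell$ follow a block of at least $e^\ell$ slots. So only epochs $\ell\le L=\lfloor\log T\rfloor$ contain probes by time $T$. For the candidate $\boldsymbol m$, a probe at load $a$ on arm $k$ costs exactly $\Delta_k(a)$. The number of such probes is at most

$$
\sqrt L+1+\sum_{\ell\le L:\,\boldsymbol b^\ell=\boldsymbol m}x_a^\ell .
$$

Summed over all sides and loads, the first two terms cost at most $N\bar\Delta(\sqrt L+1)$. In the last term, the regular epochs $\ell\ge\ell_0$ are covered by (12). By (7) and Lemma 13, the other epochs cost in expectation at most

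$$
\bar\Delta\sum_\ell2N\ell\big(\mathbb 1\{\ell<\ell_0\}+\delta_\ell\big)\le\bar\Delta\Gamma^\kappa .
$$

Adding the contributions proves the lemma. ■

**Proof** (Theorem 8)

We may assume $p\le2$. The numbers $C_\ell$ are finite for $\ell\ge\ell_0$ by Lemma 15(i), and they converge to $C^*(\nu)$ by Lemma 14. Dividing the bound of Lemma 17 by $\log T$ gives $\limsup_TReg(T)/\log T\le C^*(\nu)<\infty$.

This holds on every instance with noise law $F$, so NA-Cap is $F$-consistent. Theorem 3 gives the matching lower limit. ■

**Proof** (Theorem 9)

In both cases $\|\epsilon_k\|_2\le\sigma_k$, so (2) holds with $p=2$. Using only the neighbor on each side, Lemma 15 gives, for $\ell\ge\ell_0$,

$$
C_\ell\le\sum_kw_k\Big(\frac{5\sigma_k^2}{\mu_k^2}+\frac{80}{\ell}\Big)\ \text{ in case (a)},\qquad
C_\ell\le\frac92\sum_kw_k\Big(1+\frac{2\sigma_k^2}{\mu_k^2}\Big)\ \text{ in case (b)}.
$$

Insert these in Lemma 17. The claims follow from $1+\ell^{-1/4}\le6/5$, $\sum_kw_k\le\bar\Delta$ and $\sum_{2\le\ell\le\log T}1/\ell\le\sqrt{\log T}$. ■

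**Proof** (Theorem 11)

By Lemma 16, it suffices to bound the expected total number of probes. We may assume $\ell_0\ge4\Gamma$.

Fix a side $S$ of $\boldsymbol m$. The law $Q=P_{a^\circ,j}$ is the same for all $j\in S$: it is the true law of a neighbor probe, shifted by $\mu_ke_k$. Let $y_0$ be the essential infimum of its $k$th coordinate. Choose $z\in\frac14\mathbb Z$ with $y_0-\frac12<z\le y_0-\frac14$, and note that $|z|\le4\Gamma$.

Call a neighbor probe a *hit* if $X_k\le z$. If $\epsilon_k\le\underline\epsilon_k+\mu_k/2$, then $X_k\le y_0-\mu_k/2<z$. So each neighbor probe is a hit with probability at least $\rho$.

In a regular epoch $\ell\ge\ell_0$, take $h(x)=[\lambda(z-x_k)]_B$, with $B=\lfloor\ell/8\rfloor$ and a power of two $\lambda\in(\ell/2,\ell]$. Under $Q$ we have $h=-B$ almost surely, so $\Lambda_{a^\circ,j}(h)=-B$. Thus $h(X)-\Lambda_{a^\circ,j}(h)$ is always nonnegative, and it is at least $B$ on a hit.

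Apply (14) with this function at $a^\circ$ and the zero function at the other loads. Once $16$ hits are stored, (11) gives

$$
Z_j\ge16\lfloor\ell/8\rfloor-8N\ge\beta_\ell\qquad\text{for all }j\in S,
$$

so the side is cleared.

The successive neighbor probes of a side form an i.i.d. sequence, which we continue with independent draws if it is finite. Let $R$ be the maximum, over the sides, of the index of the $16$th hit. Each such index is a sum of $16$ geometric variables with success probability at least $\rho$. Hence $\mathbb ER^6=O(N\rho^{-6})\le\Gamma^\kappa$.

Let $\tau$ be the maximum of $\ell_0$, $R^2$ and the index of the last irregular epoch. Then

$$
\mathbb E\tau^3\le\ell_0^3+\mathbb ER^6+\sum_{\ell>\ell_0}4\ell^3\delta_{\ell-1}\le\Gamma^\kappa .
$$

Epochs up to $\tau$ contain at most $4N\tau^3$ probes. In every later epoch, a side is cleared as soon as it holds $R$ neighbor probes. Its neighbor quota is at least $\sqrt\ell\ge R$, and neighbor probes are taken first. So each side takes at most $R$ probes in total after epoch $\tau$.

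The expected number of probes is therefore at most $4N\,\mathbb E\tau^3+N\,\mathbb ER\le\Gamma^\kappa$, and each probe costs at most $\bar\Delta$. ■
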